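# A SHORT PROOF OF SUPERLINEAR CONVERGENCE FOR HAN'S MINIMAX METHOD WITH BOUNDED MATRICES

Claude

*Autonomous unpublished manuscript*

## Abstract

Han [1978] stated that his variable metric method for minimax problems is R-superlinear if it eventually takes unit steps and converges to a regular stationary pair satisfying a second order condition. His proof defers to a long analysis by Powell. We give a short, self-contained proof for bounded matrices, which needs neither regularity nor strict complementarity. Han uses boundedness elsewhere in his paper but omits it from the theorem. It cannot simply be omitted: we give a twice continuously differentiable counterexample in two variables. No bound is needed if the Hessian of the Lagrangian at the limit is positive definite.

## 1. Introduction

Let $f_1,\dots,f_m$ be twice continuously differentiable on $R^n$. We study the problem

$$\min_{x\in R^n}\psi(x),\qquad \psi(x)=\max_{i=1,\dots,m}f_i(x). \tag{1.1}$$

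Han's method [6] takes its steps from quadratic programs, whose matrices $B_k$ are revised by Powell's damped BFGS formula. His main result [6, Theorem 4.3] is the following assertion. If the stepsize is eventually one, and the iterates and multipliers converge to a regular stationary pair satisfying the second order condition (2.2) below, then the iterates converge R-superlinearly. The only earlier proof known to us is Han's reduction to the long argument of Powell [10].

The statement needs a correction. It places no bound on $\{B_k\}$, although Han treats these matrices as bounded in proving his Lemma 4.5. Theorem 5.2 shows that, read without such a hypothesis, the statement is false. We therefore prove it for bounded $\{B_k\}$ (Theorem 4.3). This is the only assumption we add, and we use no bound on $B_k^{-1}$. We also drop regularity, which answers, for this theorem, a question at the end of [6]. Han's claim that the multipliers eventually have the same support as their limit is not needed either.

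The proof follows one number, the ratio of successive step lengths divided by the ratio of successive determinants. When this number is not small, the step is nearly tangential and a potential function controls the next step. When it is small, the potential may rise, but only by a constant. One use of the inequality of arithmetic and geometric means combines the two cases.

Several tools are borrowed. Combining traces, determinants and that inequality goes back to Powell [9], and the potential function is that of Byrd and Nocedal [2]. Lemma 2.1 is the classical augmentation of the Hessian [5], used for secant methods by Tapia [11]. Treating nearly tangential steps separately is familiar from Nocedal and Overton [8]. Prescribing a trajectory and then fitting a function to it is the usual way to build quasi-Newton counterexamples [see 4, 7]. Related rate results concern other methods: Byrd and Nocedal [3] update a reduced Hessian, and Abbasov [1] treats strongly convex minimax problems with an undamped update.

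Sections 2 and 3 recall the optimality conditions and the method. Section 4 contains the proof, and Section 5 deals with matrices that are not assumed bounded.

We write $f(x)$ for the vector with components $f_i(x)$, and $f'(x)$ for the matrix with columns $f_i'(x)$. Primes on $L(x,v)=v^Tf(x)$ denote derivatives in $x$. All norms are 2-norms.

## 2. Optimality Conditions

A pair $(x^*,v^*)$ is *stationary* if

$$v^*\ge0,\qquad \sum_i v_i^*=1,\qquad f'(x^*)v^*=0,\qquad v_i^*\,(f_i(x^*)-\psi(x^*))=0\ \text{ for all } i. \tag{2.1}$$

Put

$$J=\{i:v_i^*>0\},\qquad W=L''(x^*,v^*),\qquad \Omega=\{d: f_i'(x^*)^Td=0\text{ for all }i\in J\}.$$

The second order condition in Han's theorem is

$$d^TWd>0\qquad\text{for all nonzero } d\in\Omega. \tag{2.2}$$

The multiplier $v^*$ is *regular* if the vectors $(f_i'(x^*),1)$, $i\in J$, are linearly independent. *Strict complementarity* means that $f_i(x^*)<\psi(x^*)$ for $i\notin J$.

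**Lemma 2.1** If (2.2) holds, then after a linear change of variables

$$Wd=d\qquad\text{for all } d\in\Omega. \tag{2.3}$$

*Proof:* Let $Q$ be the orthogonal projection on $\Omega^\perp$. By (2.2), $G=W+\kappa Q$ is positive definite for large $\kappa$, and $G=W$ on $\Omega$. In the variable $G^{1/2}x$ the Hessian is $G^{-1/2}WG^{-1/2}$ and the subspace is $G^{1/2}\Omega$. For $d\in\Omega$ this Hessian maps $G^{1/2}d$ to $G^{-1/2}Gd=G^{1/2}d$. ∎

## 3. The Method

Given $x_k$ and a symmetric positive definite matrix $B_k$, the method finds the solution $(d_k,\delta_k)$ and a multiplier $v_{k+1}$ of

$$\min_{(d,\delta)}\ \delta+\tfrac12d^TB_kd\qquad\text{s.t.}\quad f_i(x_k)+f_i'(x_k)^Td\le\delta,\quad i=1,\dots,m.$$

Write $\ell_k=f(x_k)+f'(x_k)^Td_k$, so that $\delta_k=\max_i\ell_{k,i}$. The components of $v_{k+1}$ are nonnegative with sum one, and

$$B_kd_k=-f'(x_k)v_{k+1},\qquad \ell_{k,i}=\delta_k\ \text{ whenever } v_{k+1,i}>0. \tag{3.1}$$

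The next point is $x_{k+1}=x_k+\alpha_kd_k$, where, for some $0<\omega<\frac12$,

$$\psi(x_{k+1})-\psi(x_k)\le-\omega\alpha_kd_k^TB_kd_k. \tag{3.2}$$

Let $s_k=x_{k+1}-x_k$ and $y_k=L'(x_{k+1},v_{k+1})-L'(x_k,v_{k+1})$. With the subscript $k$ suppressed, Powell's update is

$$B_{k+1}=B-\frac{Bss^TB}{s^TBs}+\frac{zz^T}{s^Tz},\qquad z=\theta y+(1-\theta)Bs.$$

Here $\theta=1$ if $s^Ty\ge0.2\,s^TBs$, and $\theta=0.8\,s^TBs/(s^TBs-s^Ty)$ otherwise. Thus $B_{k+1}s=z$, and

$$s^Tz=\max\{s^Ty,\ 0.2\,s^TBs\},\qquad 0.8\le\theta\le1\ \text{ if } s^Ty\ge0. \tag{3.3}$$

The whole iteration is invariant under linear changes of variables. The matrix $B_{k+1}$ is positive definite, and

$$D_k:=\frac{\det B_{k+1}}{\det B_k}=\frac{s^Tz}{s^TBs}\ge\frac15. \tag{3.4}$$

To check these two facts, choose variables in which $B=I$ and $s$ is the first coordinate vector. The leading entry of $B_{k+1}$ is then $s^Tz$, and its Schur complement is an identity matrix.

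## 4. Rate of Convergence

Throughout this section we make the following assumption.

**(A)** The method generates an infinite sequence with $s_k\neq0$ and with $\alpha_k=1$ for all large $k$. The pairs $(x_k,v_k)$ converge to a stationary pair $(x^*,v^*)$ satisfying (2.2).

We discard finitely many iterations so that $s_k=d_k$ for all $k$, and we choose variables so that (2.3) holds. Continuity of the second derivatives gives

$$y_k=Ws_k+o(\|s_k\|). \tag{4.1}$$

By (3.1), $y_k-B_ks_k=L'(x_{k+1},v_{k+1})$. We measure this residual by

$$\rho_k=\|y_k-B_ks_k\|/\|s_k\|.$$

The first lemma compares two consecutive quadratic programs.

**Lemma 4.1** As $k\to\infty$,

(a) $s_k^TB_ks_k\le\rho_{k-1}\|s_{k-1}\|\,\|s_k\|+o(\|s_{k-1}\|^2)$;

(b) $y_k-s_k=o(\|s_k\|+\|s_{k-1}\|)$.

*Proof:* Taylor's theorem gives $f(x_k)=\ell_{k-1}+O(\|s_{k-1}\|^2)$. Hence

$$f'(x_k)^Ts_k=\ell_k-\ell_{k-1}+O(\|s_{k-1}\|^2). \tag{4.2}$$

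(a) The weights $v_{k+1}$ are supported on the largest components of $\ell_k$, and the weights $v_k$ on those of $\ell_{k-1}$. So $(v_{k+1}-v_k)^T(\ell_k-\ell_{k-1})\ge0$. By (3.1),

$$s_k^TB_ks_k=-L'(x_k,v_k)^Ts_k-(v_{k+1}-v_k)^Tf'(x_k)^Ts_k .$$

The first term is at most $\rho_{k-1}\|s_{k-1}\|\,\|s_k\|$. By (4.2) and $v_{k+1}-v_k\to0$, the second is at most $o(\|s_{k-1}\|^2)$.

(b) For $i\in J$ and large $k$, both $v_{k,i}$ and $v_{k+1,i}$ are positive. Hence (3.1) and (4.2) give

$$f_i'(x^*)^Ts_k=\delta_k-\delta_{k-1}+o(\|s_k\|+\|s_{k-1}\|),\qquad i\in J.$$

The average of the left sides with weights $v_i^*$ is zero. So $\delta_k-\delta_{k-1}$, and with it each left side, is $o(\|s_k\|+\|s_{k-1}\|)$. The vectors $f_i'(x^*)$, $i\in J$, span $\Omega^\perp$, so the distance from $s_k$ to $\Omega$ obeys the same estimate. Since $W-I$ vanishes on $\Omega$, (b) follows from (4.1). ∎

The second lemma concerns the update. Define

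$$\Psi_k=\operatorname{tr}B_k-\log\det B_k>0,\qquad q_k=\frac{s_k^TB_ks_k}{\|s_k\|^2},\qquad \gamma_k=\frac{\|B_ks_k\|^2}{s_k^TB_ks_k}-\log q_k-1.$$

**Lemma 4.2**

(a) For every $k$, $\ \|B_ks_k-s_k\|^2/\|s_k\|^2\le2\max\{1,q_k\}\,\gamma_k$.

(b) Along any subsequence on which $y_k-s_k=o(\|s_k\|)$, we have $\Psi_k-\Psi_{k+1}\ge0.8\,\gamma_k-o(1)$.

*Proof:* Suppress $k$, and scale $s,y,z$ by a common factor so that $\|s\|=1$.

(a) Write $Bs=qs+w$ with $w\perp s$. Then

$$\gamma=\frac{\|w\|^2}{q}+\int_1^q\frac{t-1}{t}\,dt\ \ge\ \frac{\|w\|^2+(q-1)^2}{2\max\{1,q\}}=\frac{\|Bs-s\|^2}{2\max\{1,q\}}.$$

(b) The function $g(u)=\|u\|^2/s^Tu-\log s^Tu$ is convex on the half-space $s^Tu>0$. The update formula and (3.4) give $\Psi_k-\Psi_{k+1}=g(Bs)-g(z)$. On the subsequence, eventually $s^Ty>0$, so $\theta\ge0.8$; also $g(y)=1+o(1)$. Since $g(Bs)=1+\gamma$ and $\gamma\ge0$, convexity yields

$$g(Bs)-g(z)\ge\theta\,(g(Bs)-g(y))\ge0.8\,\gamma-o(1).\qquad ∎$$

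We can now prove the main theorem.

**Theorem 4.3** If (A) holds and $\{B_k\}$ is bounded, then $\|x_k-x^*\|^{1/k}\to0$; that is, the convergence is R-superlinear.

*Proof:* For $k\ge1$ put $t_k=\|s_k\|/(D_k\|s_{k-1}\|)$. Then

$$\|s_k\|=\|s_0\|\,\frac{\det B_{k+1}}{\det B_1}\,t_1t_2\cdots t_k. \tag{4.3}$$

The determinants are bounded above, so it suffices to show that $(t_1\cdots t_k)^{1/k}\to0$. Indeed, this gives $\|s_k\|^{1/k}\to0$, and $\|x_k-x^*\|\le\sum_{j\ge k}\|s_j\|$.

Fix $0<\varepsilon<1$. Call $k$ *short* if $t_k<\varepsilon$ and *long* otherwise, and let $N_k$ be the number of short indices among $1,\dots,k$. The $o$-terms below may depend on $\varepsilon$, but the constants do not.

For long $k$, (3.4) gives $\|s_{k-1}\|\le5\|s_k\|/\varepsilon$. Thus $y_k-s_k=o(\|s_k\|)$ by Lemma 4.1(b), and eventually $s_k^Tz_k\ge s_k^Ty_k\ge\frac12\|s_k\|^2$. Lemma 4.1(a) then gives

$$t_k=\frac{\|s_k\|}{\|s_{k-1}\|}\,\frac{s_k^TB_ks_k}{s_k^Tz_k}\le2\rho_{k-1}+o(1)\qquad(k\text{ long}). \tag{4.4}$$

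Let $\beta\ge1$ bound both $\|B_k\|$ and $\|y_k\|/\|s_k\|$. For long $k$, Lemma 4.2 gives

$$\rho_k^2\le4\beta\gamma_k+o(1)\le5\beta(\Psi_k-\Psi_{k+1})+o(1).$$

For every $k$ we have $\rho_k\le2\beta$ and, by (3.4), $\Psi_{k+1}-\Psi_k\le n\beta+\log5$. So for short $k$,

$$\rho_k^2\le5\beta(\Psi_k-\Psi_{k+1})+C,\qquad C=4\beta^2+5\beta(n\beta+\log5).$$

Summing over both kinds of index and using $\Psi_{k+1}>0$, we get $\sum_{j\le k}\rho_j^2\le CN_k+o(k)$. Hence, by (4.4),

$$\sum_{j\le k,\ j\text{ long}}t_j^2\le8CN_k+o(k).$$

Apply the inequality of arithmetic and geometric means to the $k$ numbers equal to $t_j^2$ for long $j$ and to $1$ for short $j$. With $p=N_k/k$ it gives

$$(t_1\cdots t_k)^{2/k}\le\varepsilon^{2p}\big((1+8C)p+o(1)\big)\le\frac{1+8C}{2\log(1/\varepsilon)}+o(1),$$

because $pe^{-ap}\le1/a$ for $a>0$. Let $k\to\infty$ and then $\varepsilon\to0$. ∎

## 5. Unbounded Matrices

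The bound on $\{B_k\}$ is unnecessary when $W$ is positive definite on the whole space.

**Theorem 5.1** If (A) holds and $W$ is positive definite, then $\|x_k-x^*\|^{1/k}\to0$.

*Proof:* Choose variables so that $W=I$. By (4.1), Lemma 4.2(b) applies to the whole sequence. Summing it gives $\Psi_k=o(k)$ and $\sum_{j\le k}\gamma_j=o(k)$.

Since $2\log t\le t$, we have $\log\det B_k\le\Psi_k$ and $q_k\le2(q_k-\log q_k)\le2(1+\gamma_k)$. Lemma 4.2(a) therefore gives $\rho_k\le2\sqrt{\gamma_k}+2\gamma_k+o(1)$. By the Cauchy–Schwarz inequality, $\sum_{j\le k}\rho_j=o(k)$.

The derivation of (4.4) did not use boundedness, so $t_k\le\varepsilon+2\rho_{k-1}+o(1)$ for all $k$ and each fixed $\varepsilon$. The arithmetic means of the $t_k$ thus tend to zero, and so do their geometric means. As $\log\det B_k\le o(k)$, (4.3) completes the proof. ∎

For singular $W$ the conclusion can fail. In the following example, one step across the tangent direction makes $B_k$ very large, and damping then lets it shrink only by a factor of five per iteration.

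**Theorem 5.2** Let $0<\omega<\frac12$. There are twice continuously differentiable functions $f_1,f_2$ on $R^2$ and a run of the method with these properties:

1. every stepsize is one and satisfies (3.2);
2. assumption (A) holds, $v^*$ is regular, and strict complementarity holds;
3. $\limsup_k\|x_k-x^*\|^{1/k}>0$.

*Proof:* **The functions.** Fix a large integer $j_0$. For $j\ge j_0$ define positive numbers $\sigma_j,\varepsilon_j$ by

$$\sigma_j=5^{-2^{j+1}-j},\qquad 1+3.2\,\varepsilon_j^2/\sigma_j=5^{2^{j+1}}.$$

Then $5^{-j-1}\le\varepsilon_j^2\le5^{-j}$. We take $j_0$ so large that $\varepsilon_j\le\frac1{12}$ and $2\varepsilon_j\le\frac12-\omega$ for all $j\ge j_0$. Put

$$h_{j_0}=1,\qquad \tau_j=\varepsilon_jh_j,\qquad h_{j+1}=\varepsilon_j\tau_j^2,\qquad a_j=\sum_{i\ge j}\tau_i,\qquad b_j=\sum_{i\ge j}h_i.$$

Each term of the sequence $h_{j_0},\tau_{j_0},h_{j_0+1},\tau_{j_0+1},\dots$ is at most $\frac1{12}$ of its predecessor.

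Let $\chi$ be a smooth function on $R^2$ that equals $0$ for $\|x\|\le\frac14$ and $1$ for $\|x\|\ge\frac12$. For $x=(\xi,\eta)$ define $f_1=F+c$ and $f_2=F-c$, where

$$F(x)=\tfrac12\xi^2-\sum_j\tau_j\,\xi\,\chi(x/h_j),\qquad c(x)=\eta-\sum_jh_{j+1}\,\chi(x/\tau_j).$$

In each series the $j$-th term vanishes near the origin and has Hessian $O(\varepsilon_j)$, uniformly on $R^2$. Since $\sum\varepsilon_j<\infty$, both series converge in $C^2$ on bounded sets. Their sums vanish at the origin together with their first and second derivatives.

Thus $x^*=0$, $v^*=(\frac12,\frac12)$ is a stationary pair, with $W=\operatorname{diag}(1,0)$ and $\Omega=\{\eta=0\}$. It satisfies (2.2), regularity and strict complementarity. The separation of the scales gives

$$\begin{aligned}
F&=\tfrac12\xi^2-a_j\xi, & c&=\eta-b_{j+1} &&\text{on } U_j=\{h_j/2<\|x\|<3h_j\},\\
F&=\tfrac12\xi^2-a_{j+1}\xi, & c&=\eta-b_{j+1} &&\text{on } V_j=\{\tau_j/2<\|x\|<3\tau_j\}.
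\end{aligned}$$

**The iterates.** All iterates will lie in these sets, where $c'=(0,1)$. Hence $y_k=F'(x_{k+1})-F'(x_k)$. Also $\psi=F+|c|$, and $d$ solves the quadratic program, with multiplier $\frac12(1+\lambda,1-\lambda)$, provided that

$$Bd+F'+\lambda c'=0,\qquad c+c'^Td=0,\qquad|\lambda|<1.$$

Let $p_j=(a_j,b_j)\in U_j$. We claim that $2^{j+1}+2$ unit steps, each satisfying (3.2), lead from $p_j$ with $B=\operatorname{diag}(1,\sigma_j)$ to $p_{j+1}$ with $B=\operatorname{diag}(1,\sigma_{j+1})$.

*The first step.* At $p_j$ we have $F'=0$ and $c=h_j$. So $d=(0,-h_j)$ and $\lambda=\sigma_jh_j$, and the new point is $(a_j,b_{j+1})\in V_j$. The value of $\psi$ falls by

$$h_j-a_j\tau_j\ge\tfrac12h_j\ge\tfrac12d^TBd.$$

Here $y=(\tau_j,0)$ is orthogonal to $s$, so $\theta=0.8$ and $z=(0.8\tau_j,\,-0.2\sigma_jh_j)$. The updated matrix has

$$B_{11}=1+3.2\,\varepsilon_j^2/\sigma_j=5^{2^{j+1}},\qquad B_{12}=-0.8\,\varepsilon_j,\qquad\det B=\sigma_j/5.$$

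*The next $2^{j+1}$ steps.* Suppose that the current point is $(a_{j+1}+w,\,b_{j+1})\in V_j$, with $B_{11}=5^i$, $i\ge1$, and $|B_{12}|\le\varepsilon_j$. Initially $w=\tau_j$. Then $d=(-5^{-i}w,0)$ and $\lambda=5^{-i}B_{12}w$, so $w$ is multiplied by $1-5^{-i}$.

Since $\prod_{i\ge1}(1-5^{-i})\ge\frac34$, we keep $\frac34\tau_j\le w\le\tau_j$ while $i$ runs down to $1$. The points therefore stay in $V_j$. Consequently $y=s$, and $\psi$ falls by $(5^i-\frac12)\|d\|^2\ge\frac12d^TBd$.

By (3.3), $s^Tz=0.2\,s^TBs$. As the updated matrix maps $s$ to $z$, the update divides $B_{11}$ and $\det B$ by $5$, and multiplies $B_{12}$ by $1-\theta$. When $i=1$ we have $\theta=1$. So these steps end with

$$B=\operatorname{diag}\big(1,\ 5^{-1-2^{j+1}}\sigma_j\big)=\operatorname{diag}(1,\sigma_{j+1}).$$

*The last step.* Now $d=(-w,0)$ and $\lambda=0$, and the new point is $p_{j+1}$. Since $y=s=Bs$, the matrix is unchanged. The value of $\psi$ falls by

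$$\tfrac12w^2-h_{j+1}\ge(\tfrac12-2\varepsilon_j)w^2\ge\omega\,d^TBd.$$

This proves the claim.

**The rate.** Start at $p_{j_0}$ with $B=\operatorname{diag}(1,\sigma_{j_0})$. Then $x_k\to0$ and $\lambda\to0$, so properties 1 and 2 hold. From $h_{j+1}=\varepsilon_j^3h_j^2$ we get

$$2^{-j-1}\log(1/h_{j+1})=2^{-j}\log(1/h_j)+O(j2^{-j}).$$

Hence $h_j\ge e^{-K2^j}$ for some constant $K>0$. For $j>j_0$ the point $p_j$ is reached at an iteration $k\ge2^j$, and there $\|x_k\|\ge h_j\ge e^{-Kk}$. ∎

The example refutes the statement as printed in [6]. We make no claim about the hypotheses or results of [10]. The example also relies on second derivatives that are merely continuous, and we do not know whether Theorem 4.3 holds without the bound on $\{B_k\}$ when they are Lipschitz continuous.
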